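# The Critical Estimation Window for Efficient Portfolio Selection in a Large Market with Sectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-variance frontier is unchanged when assets are repackaged into other assets with the same span, but the usual ways of estimating it in a large market depend on the packaging. We ask how much data an investor needs if she knows only how the market divides into a fixed number of sectors, with the packaging and the idiosyncratic covariances inside each sector left arbitrary. We work in an approximate factor model with i.i.d. returns, exact factor pricing, and factors that are strong in the sectors they affect, under moment, norm and density conditions that do not require normality. We show that there is a critical estimation window, possibly infinite, given by a dimension count. Above it, one explicit subspace mean-variance rule asymptotically attains the optimal Sharpe ratio under every packaging. Below it, no rule does. When $N$ assets form $m$ equal sectors exposed to the same factors, the critical window is $N/(m-1)$. For normal returns with common factors and idiosyncratic risks uncorrelated across sectors, we also obtain the limiting minimax Sharpe ratio in closed form.

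**Keywords:** Approximate factor model, estimation window, mean-variance analysis, minimax, repackaging, Sharpe ratio. (*JEL* G11)

## 1 Introduction

How long a history is needed before an estimated mean-variance portfolio is as good as the true one? DeMiguel, Garlappi and Uppal (2009) gave a discouraging answer for the sample Markowitz rule: with 25 assets, it takes some 3000 months just to overtake equal weights. Chen and Yuan (2016) replied that the fault lies with the estimator. They showed that, in an approximate factor model, optimizing over a few leading principal components is asymptotically efficient. Later work has exploited sparsity (Ao, Li and Zheng, 2019) and spectral shrinkage (Ledoit and Wolf, 2017; Kelly et al., 2023), and has asked how much can be earned from pricing errors (Da, Nagel and Xiu, 2024).

These approaches draw on the coordinates in which returns are recorded. The frontier itself depends only on their span. If the assets are replaced by an equivalent set of portfolios, principal components and sparsity patterns can change completely, which is the point of Shanken's (1982) critique of the arbitrage pricing theory. The issue arises whenever the assets are themselves constructed portfolios, as they are in most empirical studies of portfolio rules.

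The two theorems of Chen and Yuan (2016) lie on opposite sides of this issue. Their efficiency theorem uses the given coordinates in an essential way. Their negative theorem, on the sample rule when $N\gg T$, is argued as though the Moore–Penrose inverse commuted with a change of coordinates. It does not, but the argument suggests that an investor who cannot rely on the coordinates earns nothing in such a market. This leaves open how much of the market's structure she has to rely on, and how much data she then needs.

We answer these questions for an investor who knows only which of $m$ sectors each asset belongs to. Industry structure in idiosyncratic risk is well documented (Fan, Furger and Xiu, 2016), and we leave the idiosyncratic covariance inside each sector unrestricted. Each sector may have a number of assets comparable to the window $T$, so that no sector can be optimized on its own. Under the assumptions of Section 3, we find a sharp threshold for the attainability of the optimal Sharpe ratio. It depends on the sector sizes $N_i$, on which factors affect which sectors, and on which factors are priced. It does not depend on the distribution of returns or on the idiosyncratic correlations. When all sectors are exposed to the same factors, the market behaves as if it had only

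$$N_{\rm eff}=\Big\{T-\sum_{i=1}^m(T-N_i)_+\Big\}_+\tag{1}$$

assets. In the normal case with idiosyncratic risks uncorrelated across sectors, this holds with exact constants: the minimax Sharpe ratio has the same limit as that of the sample rule applied to $N_{\rm eff}$ assets.

The closest earlier work concerns canonical correlation analysis. Sørensen, Kanatsoulis and Sidiropoulos (2021) treat Carroll's (1968) multi-set version as an intersection of subspaces, and the count in (1) appears there as an identifiability condition for a noiseless model. Bao et al. (2019) and Bykhovskaya and Gorin (2023) describe sample canonical correlations and variables for two large sets. Du, Hu and Lepsveridze (2026) and Yang, Sen and Lu (2026) locate detection and weak recovery thresholds in Gaussian multi-view models. Canonical correlations have also been used for prediction (Kakade and Foster, 2007) and for separating common from group factors (Andreou et al., 2019). To our knowledge, the criterion for general patterns of exposure, its necessity over all portfolio rules, and the minimax Sharpe ratio with several sectors are new.

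Section 2 formulates the problem and constructs the portfolio rule. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. Proofs are in the appendices.

## 2 Invariant Subspace Mean-Variance Analysis

Let $\mathbf r_t=(\mathbf r_{1t},\dots,\mathbf r_{mt})\in\mathbb R^N$ be the excess returns at time $t$, where $\mathbf r_{it}\in\mathbb R^{N_i}$ belongs to sector $i$. Denote their mean and covariance by $E$ and $\Sigma$. The Sharpe ratio $s(\mathbf w)=\mathbf w^\top E/(\mathbf w^\top\Sigma\mathbf w)^{1/2}$, with $s(0)=0$, is maximized by $\mathbf w_{\rm mv}=\Sigma^{-1}E$.

A *repackaging* is an invertible matrix $A=\mathrm{diag}(A_1,\dots,A_m)$. It replaces $\mathbf r_t$ by $A\mathbf r_t$, so that weights $\mathbf w$ on the new assets earn the Sharpe ratio $s(A^\top\mathbf w)$. The best performance that can be guaranteed without knowing the packaging is

$$V_T=\sup_{\widehat{\mathbf w}}\ \inf_A\ \mathbb E\,s^2\big(A^\top\widehat{\mathbf w}(A\mathbf r_1,\dots,A\mathbf r_T)\big).\tag{2}$$

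The supremum is over all measurable rules. They may be randomized and may use the distribution of $\mathbf r_t$; only $A$ is withheld.

Sectors help for the following reason. A time series of length $T$ is the in-sample return of some portfolio in sector $i$ if and only if it satisfies $(T-N_i)_+$ linear constraints. The path of a common factor nearly satisfies the constraints of every sector. Once there are more than $T$ constraints in total, one may hope that nothing else does.

Our rule exploits this by letting the sectors mimic one another repeatedly. Let $n=T-\lceil\sqrt T\rceil$ and discard the sectors with $N_i\ge n$. For each remaining sector, let $X_i$ be the $n\times N_i$ matrix of its first $n$ returns, and write

$$X_i^+=(X_i^\top X_i)^{-1}X_i^\top,\qquad P_i=X_iX_i^+.$$

The portfolio $X_i^+y$ is the one in sector $i$ that best mimics the series $y$, and $P_iy$ is its in-sample return. In particular, $X_i^+\mathbf 1$ is proportional to the sector's sample mean-variance portfolio (Britten-Jones, 1999). Define subspaces of $\mathbb R^n$ by

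$$\mathcal Y_0=\mathrm{span}\{\mathbf 1\},\qquad \mathcal Y_{j+1}=\mathcal Y_j+\sum_iP_i\mathcal Y_j.$$

With $\ell=\lceil\sqrt{\log T}\rceil$, let

$$\widehat{\mathcal P}=\{(X_i^+y_i)_i:\ y_i\in\mathcal Y_\ell\}.$$

We apply the subspace mean-variance analysis of Chen and Yuan (2016) to $\widehat{\mathcal P}$. If the columns of $P$ form a basis of it, and $\widetilde E,\widetilde\Sigma$ are the sample moments of the last $T-n$ returns, the rule is

$$\widehat{\mathbf w}_*=P(P^\top\widetilde\Sigma P)^{-1}P^\top\widetilde E.\tag{3}$$

The inverse exists almost surely for large $T$. The rule uses neither the number of factors nor their pattern across sectors. Repackaging leaves each $P_i$ unchanged, so the return of $\widehat{\mathbf w}_*$ is the same under every packaging.

## 3 Econometric Properties

Let $m$ and $K$ be fixed, and let $T\to\infty$ with $N_i/T\to\gamma_i\in[0,\infty]$. Returns follow

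$$\mathbf r_{it}=B_i\Gamma_i^\top\mathbf g_t+\boldsymbol\varepsilon_{it},\qquad \mathbf g_t=\mu+\mathbf f_t.\tag{4}$$

Here $\mu\in\mathbb R^K$ is a fixed nonzero vector of risk premia. The columns of the fixed $K\times K_i$ matrix $\Gamma_i$ are an orthonormal basis of a subspace $H_i\subset\mathbb R^K$, which consists of the factor combinations that affect sector $i$. We assume that $\sum_iH_i=\mathbb R^K$. There are no pricing errors, as in the proof of Theorem 2 of Chen and Yuan (2016), but a priced factor may be confined to a single sector. The covariance $\Psi_i$ of $\boldsymbol\varepsilon_{it}$ is an arbitrary positive definite matrix.

**Assumption A (Factors)** The $\mathbf f_t$ are i.i.d. from a fixed distribution with mean zero, identity covariance, finite fourth moments, and a density with finite Fisher information for location.

**Assumption B (Factor Loadings)** $\eta_T:=\max_i\|(B_i^\top\Psi_i^{-1}B_i)^{-1}\|\to0$.

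**Assumption C (Idiosyncratic Risks)** Let $\mathbf e_{it}=\Psi_i^{-1/2}\boldsymbol\varepsilon_{it}$. The vectors $\mathbf e_t=(\mathbf e_{1t},\dots,\mathbf e_{mt})$ are i.i.d., centered and independent of the factors. With constants that do not depend on $T$:

1. $\mathbb E(c^\top\mathbf e_t)^4\le C\|c\|^4$ for all $c\in\mathbb R^N$;
2. if $\gamma_i<1$, the matrix $(\mathbf e_{i1},\dots,\mathbf e_{i,2T})$ has spectral norm at most $C\sqrt T$ with probability tending to one;
3. for each $d$ and each $N\times d$ matrix $O$ with orthonormal columns, $O^\top\mathbf e_t$ has a density bounded by $C_d$.

All three assumptions are unaffected by repackaging. The identity covariance in Assumption A is a normalization. Assumption B says that each sector can mimic its factors with an error that vanishes, however slowly.

For normal risks, Assumption C amounts to $\mathrm{Var}(\boldsymbol\varepsilon_t)\succeq c\,\mathrm{diag}(\Psi_1,\dots,\Psi_m)$ for some $c>0$. The covariance between two sectors may therefore have full rank. The assumption also holds when $\mathbf e_t$ is a well-conditioned linear image of independent, uniformly sub-Gaussian variables with uniformly bounded densities (see Rudelson and Vershynin, 2015, for the density bound).

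Under these assumptions $s(\mathbf w_{\rm mv})\le\theta$ and $s(\mathbf w_{\rm mv})\to\theta$, where $\theta=\|\mu\|$. Write $\tau_i=(1-\gamma_i)_+$. For a subspace $L\subset\mathbb R^K$, define

$$\phi(L)=\sum_{i=1}^m\tau_i\dim(L\cap H_i)-\dim L.\tag{5}$$

Up to lower-order terms, $T\phi(L)$ is the number of constraints that the sectors place on the paths of the factors in $L$, less the number of unknowns in those paths. Expressions of this form also govern the Brascamp–Lieb inequalities (Bennett et al., 2008). Since

$$\phi(L+L')+\phi(L\cap L')\ge\phi(L)+\phi(L'),\tag{6}$$

the maximizers of $\phi$ are closed under sums and intersections. Let $L_-$ be the smallest maximizer and $L_+$ the largest. Our main result says that efficiency is decided by whether the optimal factor combination $\mu$ lies in them.

**Theorem 1.** *Suppose that (4) and Assumptions A–C hold.*

*(a) If $\mu\in L_-$, then $s(\widehat{\mathbf w}_*)\to_p\theta$ uniformly over repackagings, and $V_T\to\theta^2$.*

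*(b) If $\mu\notin L_+$, then $\limsup_TV_T<\theta^2$.*

Part (b) applies to each sequence of markets satisfying the assumptions, and not only to a least favorable one. The case left between (a) and (b) occurs for at most one ratio of window to market size.

**Corollary 2.** *In the setting of Theorem 1, let $N_i/N\to\pi_i>0$ and $T/N\to t\in(0,\infty)$. Let $L_+(u)$ be the largest maximizer of (5) when $\tau_i=(1-\pi_i/u)_+$, and put*

$$t^*=\inf\{u>0:\mu\in L_+(u)\},\qquad \inf\emptyset=\infty.$$

*If $t>t^*$, then $s(\widehat{\mathbf w}_*)\to_p\theta$. If $t<t^*$, then $\limsup_TV_T<\theta^2$.*

We call $T^*=t^*N$ the *critical window*. When all sectors share the same factors and returns are normal, the loss below it can be computed exactly.

**Theorem 3.** *In the setting of Theorem 1, suppose that $H_i=\mathbb R^K$ for all $i$, that $(\mathbf f_t,\boldsymbol\varepsilon_t)$ is normal, and that idiosyncratic risks are uncorrelated across sectors. Let $\delta=(1-\sum_i\tau_i)_+=\lim N_{\rm eff}/T$. Then*

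$$V_T\to\frac{(1-\delta)\,\theta^4}{\theta^2+\delta},\tag{7}$$

*and $s(\widehat{\mathbf w}_*)$ converges in probability to the square root of this limit.*

With $N/T$ in place of $\delta$, the right side of (7) is the familiar limit for the sample mean-variance portfolio (see, e.g., Kan, Wang and Zheng, 2024). For $m=1$ and $N\ge T$, the theorem gives $V_T\to0$. This is a counterpart, valid for all rules, of the negative theorem of Chen and Yuan (2016).

With common factors and known $K$, a simpler rule suffices above the critical window. Form $X_i$ and $P_i$ from all $T$ observations for the sectors with $N_i<T$. Let $\widehat F$ hold the $K$ leading eigenvectors of $\sum_iP_i$. These are Carroll's (1968) canonical variables, or equivalently the principal components obtained after whitening each sector. Label the sectors so that $\gamma_1<1$, and let $\widehat{\mathbf w}_K$ be the sample mean-variance portfolio within the column space of $X_1^+\widehat F$.

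**Theorem 4.** *In the setting of Theorem 1, suppose that $H_i=\mathbb R^K$ for all $i$ and $\sum_i\tau_i>1$. Then, uniformly over repackagings,*

$$s^2(\widehat{\mathbf w}_K)=s^2(\mathbf w_{\rm mv})+O_p(T^{-1}+\eta_T).$$

Under the usual strong-factor scaling with sectors of comparable size, $\eta_T$ is of order $N^{-1}$. The rate is then the square of the $T^{-1/2}+N^{-1/2}$ stated by Chen and Yuan (2016), although their assumptions allow serial dependence and ours do not.

## 4 Examples

### 4.1 Marketwide Factors

If every $H_i=\mathbb R^K$, then $\phi(L)=(\sum_i\tau_i-1)\dim L$. The critical window solves $\sum_i(T-N_i)_+=T$, whatever the number of factors. For $m\ge2$ equal sectors,

$$T^*=\frac{N}{m-1}.$$

In the setting of Theorem 3, the minimax Sharpe ratio is zero up to $T=N/m$ and reaches $\theta$ at $T=N/(m-1)$. For 550 assets in eleven equal sectors, these windows are 50 and 55 periods. Both figures are first-order asymptotics, and the constant in Theorem 4 is not uniform near the threshold.

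### 4.2 Factors Shared by Some Sectors

Suppose that each $H_i$ is spanned by a subset of one basis of factors. The subspaces $L_\pm$ are preserved by rescaling the basis vectors, so they too are spanned by subsets of the basis. A factor belongs to $L_-$ exactly when $\sum\tau_i>1$, where the sum is over the sectors that it affects. The critical window is therefore the largest of the windows required by the individual factors that enter $\mu$. If one of these is confined to a single sector, then $T^*=\infty$.

### 4.3 One Index per Sector

Suppose that each of $m$ equal sectors is driven by a single index, that the indices span $K$ dimensions with $2\le K<m$, and that any $K$ of them are linearly independent. No two sectors now have a factor in common. A proper subspace of dimension $d\ge1$ contains at most $d$ indices, so $\phi$ is negative on it, while $\phi(\mathbb R^K)=m\tau_1-K$. Hence $T^*=N/(m-K)$. The rule (3) uses the linear relations among the indices without being told what they are.

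## 5 Conclusions and Discussions

In the model studied here, efficiency in a large market does not require the factors to dominate the spectrum of the covariance matrix. It is enough that the priced factors can be replicated redundantly across sectors, and (5) measures how much redundancy a given window requires.

We have assumed known sectors, independence over time and exact factor pricing, and we report no numerical experiments. Outside the setting of Theorem 3, we have not determined what happens exactly at the critical window or how large the loss is below it.

## Appendix A – Auxiliary Results

### A.1 – Canonical form

Neither $V_T$ nor the returns of our rules depend on the packaging, so we choose a convenient one. In sector $i$, use the $K_i$ portfolios $\Psi_i^{-1}B_i(B_i^\top\Psi_i^{-1}B_i)^{-1}$ and the $N_i-K_i$ portfolios $\Psi_i^{-1/2}O$. Here the columns of $O$ are an orthonormal basis of the orthogonal complement of $\mathrm{col}(\Psi_i^{-1/2}B_i)$. The returns become

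$$\mathbf x_{it}=\Gamma_i^\top\mathbf g_t+\xi_{it},\qquad \mathbf z_{it}=O^\top\mathbf e_{it},\qquad \mathrm{Var}(\xi_{it})\preceq\eta_TI.$$

A portfolio with weights $(a_i,c_i)$ on $(\mathbf x_{it},\mathbf z_{it})$ has Sharpe ratio

$$s=\frac{b^\top\mu}{(\|b\|^2+v)^{1/2}},\qquad b=\sum_i\Gamma_ia_i,\qquad \sqrt v\le\sum_i\big(\sqrt{\eta_T}\|a_i\|+\|c_i\|\big),\tag{8}$$

where $v$ is its idiosyncratic variance. This gives $s(\mathbf w_{\rm mv})\le\theta$ and $s(\mathbf w_{\rm mv})\to\theta$. The density bound implies $\mathrm{Var}(\mathbf e_t)\succeq cI$, so all portfolio returns have uniformly bounded kurtosis.

Throughout, $n$ is the number of periods in use, and $n/T\to1$. Stacking periods as rows gives

$$X_i=[G\Gamma_i+\Xi_i,\ Z_i],\qquad \|\Xi_i\|_F=O_p(\sqrt{n\eta_T}),\qquad G^\top G/n\to_pM:=I+\mu\mu^\top.$$

We write $\mathcal I=\{i:\gamma_i<1\}$, and $\Pi_L$ for the orthogonal projection onto $L$. The abbreviation w.h.p. means with probability tending to one. Constants $c,C$ depend neither on $n$ nor on the small parameter $\epsilon$. Nets are always chosen inside the set that they cover.

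### A.2 – Replication by chance

Let $F$ be a nonrandom matrix with $n$ rows, at most $K$ columns (possibly none), and $F^\top F=nI$. Let $\bar P_i$ project onto $\mathrm{col}(F,Z_i)$. The next two lemmas hold uniformly in $F$. The first uses a standard net argument (see, e.g., Litvak et al., 2005).

**Lemma 1.** *(i) For some $c_0>0$, the event $\mathcal G$ that all singular values of $[F,Z_i]$, $i\in\mathcal I$, lie in $[c_0\sqrt n,\sqrt n/c_0]$ holds w.h.p.*

*(ii) Fix $b\ge1$. For $i\in\mathcal I$, let $Y_i$ be a nonrandom $n\times d_i$ matrix, $d_i\le K$, with $F^\top Y_i=0$ and singular values in $[\sqrt n/b,b\sqrt n]$. Then, for $\epsilon\le1/(2b)$,*

$$\mathbb P\Big(\mathcal G,\ \max_{i\in\mathcal I}\|(I-\bar P_i)Y_i\|_F\le\epsilon\sqrt n\Big)\le C^n\epsilon^{\sum_{i\in\mathcal I}d_i(n-N_i-K)}.$$

*Proof.* We use the fact that, for fixed $d$, a ball of radius $\epsilon\sqrt n$ in $\mathbb R^{dn}$ has volume at most $(C\epsilon)^{dn}$.

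(i) By Assumption C, $\|[F,Z_i]\|\le C_*\sqrt n$ w.h.p. for some $C_*\ge1$. On this event, a unit vector $(a,c)$ with $\|c\|\le1/(4C_*)$ satisfies $\|Fa+Z_ic\|\ge\sqrt n/2$. For any other fixed unit vector, $Z_ic$ has a density bounded by $C^n$, so

$$\mathbb P(\|Fa+Z_ic\|\le2C_*\epsilon\sqrt n)\le(C\epsilon)^n.$$

These vectors have an $\epsilon$-net of size at most $(3/\epsilon)^{N_i+K}$. Because $\gamma_i<1$, the union bound tends to zero for a small fixed $\epsilon$. The least singular value is then at least $\min(1/2,C_*\epsilon)\sqrt n$.

(ii) On the event in question, write $\bar P_iY_i=Fa_i+Z_ic_i$. Then $\|a_i\|_F+\|c_i\|_F\le C$. Since $F^\top\bar P_iY_i=0$, every unit vector $v$ satisfies

$$\|Z_ic_iv\|\ge\|\bar P_iY_iv\|\ge\sqrt n/(2b).$$

Hence the least singular value of $c_i$ is at least $c_0/(2b)$.

The tuples $(a_i,c_i)_{i\in\mathcal I}$ obeying these bounds have an $\epsilon$-net of size at most $(C/\epsilon)^{\sum d_i(N_i+K)}$. Some net point must satisfy $\|Fa_i+Z_ic_i-Y_i\|_F\le C\epsilon\sqrt n$ for all $i\in\mathcal I$. For a fixed net point, Assumption C bounds the joint density of $(Z_ic_i)_{i\in\mathcal I}$ by $C^n$, so this has probability at most $C^n\epsilon^{n\sum d_i}$. A union bound completes the proof. ∎

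In the next two lemmas, $L=L_-$ and $L_i=L\cap H_i$.

**Lemma 2.** *There is $c>0$ such that, w.h.p., every $n\times K$ matrix $Y$ with $Y=Y\Pi_L$ and $F^\top Y=0$ satisfies*

$$\rho(Y):=\max_{i\in\mathcal I}\|(I-\bar P_i)Y\Pi_{L_i}\|_F\ge c\|Y\|_F.$$

*Proof.* We may assume $L\neq\{0\}$ and $\|Y\|_F^2=n$. Then $Y^\top Y/n$ lies in the compact set of positive semidefinite matrices with trace one and range in $L$. Fix $S$ in this set, and put

$$L'=L\cap\ker S,\qquad d=\mathrm{rank}\,S,\qquad d_i=\dim L_i-\dim(L'\cap H_i).$$

As $L$ is the smallest maximizer, $\sum_i\tau_id_i-d=\phi(L)-\phi(L')>0$.

Let $O_i$ be an orthonormal basis of the orthogonal complement of $L'\cap H_i$ in $L_i$. If $Y^\top Y=nS$, the singular values of $YO_i/\sqrt n$ are positive constants determined by $S$. The matrices with $Y^\top Y=nS$ and $F^\top Y=0$ have an $\epsilon\sqrt n$-net of size at most $(3/\epsilon)^{dn}$. By Lemma 1(ii), the probability that $\mathcal G$ holds and some net point has $\rho\le3\epsilon\sqrt n$ is at most

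$$C^n\epsilon^{n(\sum_i\tau_id_i-d-o(1))}.$$

This tends to zero for a small $\epsilon=\epsilon(S)$.

If $\|(Y^\top Y/n)^{1/2}-S^{1/2}\|_F<\epsilon$, the polar decomposition places $Y$ within $2\epsilon\sqrt n$ of a net point. Since $\rho$ is 1-Lipschitz, w.h.p. all such $Y$ have $\rho(Y)\ge\epsilon\sqrt n$. Finitely many of these neighborhoods cover the compact set. ∎

**Lemma 3.** *Fix $b>0$. There are $C,\epsilon_0>0$ such that, w.h.p., the following holds for all $\epsilon\le\epsilon_0$ and all $Y=Y\Pi_L$ with $\|Y\|_F\le b\sqrt n$. Suppose that*

$$\|\Xi_i\|\le\epsilon\sqrt n\quad\text{and}\quad\|(I-P_i)Y\Pi_{L_i}\|_F\le\epsilon\sqrt n\qquad(i\in\mathcal I).$$

*Then some $K\times K$ matrix $\Lambda$ has $\|\Lambda\|\le C$ and $\|Y-G\Lambda\|_F\le C\epsilon\sqrt n$. Moreover, for $i\in\mathcal I$ and $v\in L_i$, the weights $(a,c)=X_i^+Yv$ satisfy*

$$\|\Gamma_ia-\Lambda v\|+\|c\|\le C\epsilon\|v\|.$$

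*Proof.* Condition on $G$, which is independent of the $Z_i$, and take $\mathrm{col}(F)=\mathrm{col}(G)$. By Lemma 1(i), the singular values of $[G,Z_i]$ are of order $\sqrt n$ w.h.p. Since

$$P_iYv=G\Gamma_ia+\Xi_ia+Z_ic,$$

we have $\|a\|\le C\|v\|$ when $\epsilon_0$ is small. It follows that $\rho(Y)\le C\epsilon\sqrt n$.

Let $G\Lambda$ be the projection of $Y$ onto $\mathrm{col}(G)$. Then $\|\Lambda\|\le C$ and $\rho(Y-G\Lambda)=\rho(Y)$, so Lemma 2 gives the first claim. Consequently $\|G(\Gamma_ia-\Lambda v)+Z_ic\|\le C\epsilon\sqrt n\|v\|$, which gives the second. ∎

### A.3 – Two reductions

**Lemma 4.** $s(\widehat{\mathbf w}_*)=\max_{\mathbf w\in\widehat{\mathcal P}}s(\mathbf w)+o_p(1)$.

*Proof.* The dimension of $\widehat{\mathcal P}$ is $d\le m(m+1)^\ell=T^{o(1)}$. Condition on the first $n$ returns. Choose a basis of $\widehat{\mathcal P}$ whose returns have identity covariance, and let $\nu$ be their mean. The maximal Sharpe ratio in $\widehat{\mathcal P}$ is $\|\nu\|\le\theta$. By bounded kurtosis, the sample mean and covariance from the last $\lceil\sqrt T\rceil$ periods have mean squared Frobenius errors $O(d^2/\sqrt T)=o(1)$. The estimated weights in this basis are therefore $\nu+o_p(1)$. ∎

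**Lemma 5.** *Let $n=T+\lceil\sqrt T\rceil$, and let $A$ be a random repackaging independent of the factors and idiosyncratic risks. Define*

$$R_n=\frac1n\,\mathbb E\big\|G\mu-\mathbb E(G\mu\mid A\mathbf r_1,\dots,A\mathbf r_n)\big\|^2.$$

*Then $V_T\le\theta^2-R_n+o(1)$.*

*Proof.* Take any rule, and condition on $A$ and on the portfolio that it selects from the first $T$ returns. Let $s$ be the Sharpe ratio of this portfolio. For $t>T$, let $u_t$ be its return standardized to mean zero and variance one, with $u_t=0$ for the zero portfolio. By (8), $\mathrm{Cov}(u_t,\mu^\top\mathbf g_t)=s$. Hence $\theta^2+su_n$ estimates $\mu^\top\mathbf g_n$ with mean squared error $\theta^2-s^2$.

Replace the portfolio's mean and variance in this estimator by their sample values over periods $T+1,\dots,n$. By bounded kurtosis, the estimator changes by $o_p(1)$, uniformly over portfolios and packagings. Now truncate it to $[-b,b]$. Truncation is a contraction, so the resulting root mean squared error is at most

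$$(\theta^2-\mathbb Es^2)^{1/2}+o(1)+\{\mathbb E(|\mu^\top\mathbf g_n|-b)_+^2\}^{1/2}.$$

By exchangeability of the periods, it is at least $R_n^{1/2}$. Let $T\to\infty$ and then $b\to\infty$. Finally, the infimum over $A$ in (2) is at most the average over $A$. ∎

## Appendix B – Proof of Theorem 1

### B.1 – Attainability

Let $\mu\in L=L_-$. We first show that $\mathcal Y_\ell$ nearly contains the path $G\mu$.

Write $\Pi_j$ for the projection onto $\mathcal Y_j$. Since the subspaces are nested,

$$\sum_{j<\ell}\|(\Pi_{j+1}-\Pi_j)G\|_F^2\le\|G\|_F^2.$$

Thus some $j<\ell$ has $\|(\Pi_{j+1}-\Pi_j)G\|_F\le\|G\|_F/\sqrt\ell=o_p(\sqrt n)$. Put $Y=\Pi_jG\Pi_L$.

For any $y\in\mathbb R^n$ and $i\in\mathcal I$, the vector $q=(I-P_i)\Pi_jy$ belongs to $\mathcal Y_{j+1}$. Therefore

$$\|q\|^2=q^\top\Pi_jy=q^\top(I-P_i)y-q^\top(\Pi_{j+1}-\Pi_j)y,$$

and so

$$\|(I-P_i)\Pi_jy\|\le\|(I-P_i)y\|+\|(\Pi_{j+1}-\Pi_j)y\|.$$

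Take $y=Gv$ with $v\in L_i\subset H_i$. Then $\|(I-P_i)y\|\le\|\Xi_i\|\|v\|$, and we obtain $\|(I-P_i)Y\Pi_{L_i}\|_F=o_p(\sqrt n)$. Lemma 3 now gives $Y=G\Lambda+o_p(\sqrt n)$.

Consider

$$h=(I-\Pi_j)G\mu=G(\mu-\Lambda\mu)+o_p(\sqrt n).$$

This vector is orthogonal to $\mathbf 1$ and to $\Pi_jG\mu$, so

$$\|h\|^2=h^\top\{G\mu-(1+\theta^2)\mathbf 1\}.$$

On the other hand,

$$n^{-1}G^\top\{G\mu-(1+\theta^2)\mathbf 1\}\to_pM\mu-(1+\theta^2)\mu=0.$$

Hence $\|h\|^2=o_p(n)$, and $\Lambda\mu\to_p\mu$.

We have $L=\sum_{i\in\mathcal I}L_i$, since otherwise this sum would have a larger value of $\phi$. Write $\mu=\sum_{i\in\mathcal I}\mu_i$ with $\mu_i\in L_i$. The portfolio with sector weights $X_i^+Y\mu_i$ lies in $\widehat{\mathcal P}$. By Lemma 3 and (8), its factor exposure is $\Lambda\mu+o_p(1)$ and its idiosyncratic variance is $o_p(1)$. Its Sharpe ratio therefore tends to $\theta$. Lemma 4, invariance and bounded convergence give part (a).

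### B.2 – Impossibility

Let $\mu\notin L_+$. By Lemma 5, it suffices to find a random repackaging with $\liminf R_n>0$.

*Step 1: An information inequality.* Replace $\mathbf x_{it}$ by $\mathbf x_{it}+\Delta_i^\top\mathbf z_{it}$, where the matrices $\Delta_i$ have independent $N(0,\sigma^2)$ entries. Choose $\sigma=\sigma_T$ so large that $\sum_i\|Z_i^+\|^2\le\sigma^2$ w.h.p., where $Z_i^+$ is the Moore–Penrose inverse.

Reveal all $Z_i$ and $\Xi_i$ to the investor, which can only reduce $R_n$. Condition on values of them for which the last inequality holds. Her remaining observations are the matrices $G\Gamma_i+Z_i\Delta_i$. Define

$$\mathcal K=\{U\in\mathbb R^{n\times K}:\ UH_i\subset\mathrm{col}(Z_i)\text{ for all }i\}.$$

For $U\in\mathcal K$, moving $(G,\Delta_1,\dots,\Delta_m)$ in the direction $(U,-Z_1^+U\Gamma_1,\dots,-Z_m^+U\Gamma_m)$ leaves the observations unchanged. The score of their joint density in this direction has variance at most $(J+1)\|U\|_F^2$, where $J$ is the norm of the Fisher information matrix of $\mathbf f_t$.

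We argue as in the van Trees inequality (Gill and Levit, 1995). Any estimator of $\mu^\top\mathbf g_t$ is constant along this direction. By integration by parts, its error has covariance $(U\mu)_t$ with the score. By the Cauchy–Schwarz inequality, its mean squared error is at least $(U\mu)_t^2/\{(J+1)\|U\|_F^2\}$.

Maximize over $U\in\mathcal K$ and average over $t$. If $\{U_j\}$ is an orthonormal basis of $\mathcal K$, the average conditional error is at least

$$\frac{\mu^\top S_n\mu}{J+1},\qquad S_n=\frac1n\sum_jU_j^\top U_j.$$

Here $0\preceq S_n\preceq I$ and $\mathrm{tr}\,S_n=\dim\mathcal K/n$. It remains to show that $\mu^\top S_n\mu\ge c$ w.h.p.

*Step 2: The space $\mathcal K$ is large.* Put

$$\psi(L)=K-\dim L-\sum_i\tau_i\{K_i-\dim(L\cap H_i)\},$$

which differs from $\phi(L)$ by a constant. The matrices $U$ that vanish on $L_+$ form a space of dimension $n(K-\dim L_+)$. Each $Z_i$ has full rank almost surely, so sector $i$ imposes at most $(n-N_i+K_i)_+\{K_i-\dim(L_+\cap H_i)\}$ linear conditions on them. Hence

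$$\mathrm{tr}\,S_n\ge\psi(L_+)-o(1).\tag{9}$$

*Step 3: A volume comparison.* We claim that any $S$ with $0\preceq S\preceq I$ and $\mathrm{tr}\,S>\psi(\ker S)$ has a neighborhood that $S_n$ avoids w.h.p.

Let $d=\mathrm{rank}\,S$, which is positive, and let $\Pi$ project onto the range of $S$. Let $O_i$ be an orthonormal basis, with $d_i$ columns, of the orthogonal complement of $H_i\cap\ker S$ in $H_i$. Then $\psi(\ker S)=d-\sum_i\tau_id_i$.

Apply Lemma 1 with $F$ empty. In the $dn$-dimensional space $\{Y:Y=Y\Pi\}$, consider the random set

$$\mathcal B=\Big\{Y:\ \tfrac12S\preceq Y^\top Y/n\preceq2S,\ \ \max_{i\in\mathcal I}\|(I-\bar P_i)YO_i\|_F\le4\epsilon\sqrt{Kn}\Big\}.$$

It lies in a ball of volume $C^n$. By Lemma 1(ii) and Fubini's theorem,

$$\mathbb E\{\mathrm{vol}(\mathcal B)1_{\mathcal G}\}\le C^n\epsilon^{n(\sum_i\tau_id_i-o(1))}.\tag{10}$$

Now fix values of the $Z_i$ with $\|S_n-S\|<\epsilon^2/K$. Let $U$ be standard normal on $\mathcal K$, let $U_0$ be an independent standard normal $n\times K$ matrix, and put $Y=(U+\epsilon U_0)\Pi$. Then

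$$\mathbb E\,Y^\top Y/n=\Pi S_n\Pi+\epsilon^2\Pi,\qquad \mathbb E\|U(I-\Pi)\|_F^2/n=\mathrm{tr}\{S_n(I-\Pi)\}\le\epsilon^2.$$

These normalized quadratic forms have variances $O(1/n)$. Since $(I-\bar P_i)UO_i=0$, it follows that $Y\in\mathcal B$ with probability at least $1/2$ for small $\epsilon$ and large $n$.

On $\mathcal K$, the quadratic form $\|U(I-\Pi)\|_F^2$ has trace at most $\epsilon^2n$. So all but at most $2\epsilon^2n$ eigenvalues of the complementary form $\|U\Pi\|_F^2$ are at least $1/2$. The covariance of $Y$ therefore has at least $n(\mathrm{tr}\,S-3\epsilon^2)$ eigenvalues no smaller than $1/2$, and all of its eigenvalues are at least $\epsilon^2$. The density of $Y$ is thus at most $\epsilon^{-n(d-\mathrm{tr}\,S+3\epsilon^2)}$, which implies

$$\mathrm{vol}(\mathcal B)\ge\tfrac12\,\epsilon^{n(d-\mathrm{tr}\,S+3\epsilon^2)}.$$

Comparing this with (10) through Markov's inequality gives

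$$\mathbb P(\mathcal G,\ \|S_n-S\|<\epsilon^2/K)\le2C^n\epsilon^{n(\mathrm{tr}\,S-\psi(\ker S)-3\epsilon^2-o(1))}.$$

The right side tends to zero for a small fixed $\epsilon$, proving the claim.

*Step 4: Conclusion.* Consider the compact set of matrices $S$ with $0\preceq S\preceq I$, $S\mu=0$ and $\mathrm{tr}\,S\ge\psi(L_+)$. For each of them, $\ker S$ contains $\mu$, so it is not contained in $L_+$ and is not a maximizer. Thus $\psi(\ker S)<\psi(L_+)\le\mathrm{tr}\,S$.

By Step 3, finitely many open sets that $S_n$ avoids w.h.p. cover this compact set. For some $c>0$, their union contains every $S$ with $0\preceq S\preceq I$, $\mu^\top S\mu\le c$ and $\mathrm{tr}\,S\ge\psi(L_+)-c$. In view of (9), $\mu^\top S_n\mu>c$ w.h.p. ∎

## Appendix C – Proof of Corollary 2

If $t<t^*$, then $\mu\notin L_+(t)$ and Theorem 1(b) applies.

If $t>t^*$, choose $u<t$ with $\mu\in L:=L_+(u)$. For a proper subspace $L'\subset L$, put $d=\dim L-\dim L'$ and $d_i=\dim(L\cap H_i)-\dim(L'\cap H_i)$. As $L$ is a maximizer at $u$, we have $\sum_i\tau_i(u)d_i\ge d>0$. Each $\tau_i$ is nondecreasing in the window, and strictly increasing where it is positive. Hence $\phi(L)>\phi(L')$ at $t$.

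On the other hand, (6) at $t$ gives $\phi(L\cap L_-)\ge\phi(L)$. Therefore $L\subset L_-$, and Theorem 1(a) applies. ∎

## Appendix D – Proof of Theorem 3

Take $\Gamma_i=I$ and write $\tau=\sum_i\tau_i$. The $Z_i$ are now independent standard normal matrices, independent of $G$ and the $\Xi_i$.

### D.1 – Performance of $\widehat{\mathbf w}_*$

Assume $\tau>0$, since otherwise the limit in (7) is zero. Let $\bar P_i$ project onto $\mathrm{col}(G,Z_i)$, and put

$$\mathcal W=\bigcap_{i\in\mathcal I}\mathrm{col}(G,Z_i),\qquad y=\Pi_{\mathcal W}\mathbf 1,\qquad (a_i,c_i)=[G,Z_i]^+y.$$

We first check that these weights can be approximated within $\widehat{\mathcal P}$. Let $Q$ and $\bar Q$ be the averages of the $P_i$ and of the $\bar P_i$ over $\mathcal I$.

Given $G$, the ranges of the $I-\bar P_i$ are independent, uniformly distributed subspaces of $\mathrm{col}(G)^\perp$. Realize them as column spaces of independent standard normal $(n-K)\times(n-N_i)$ matrices, and concatenate these into $\Upsilon$. On $\mathrm{col}(G)^\perp$, we have $I-\bar Q\succeq c\,\Upsilon\Upsilon^\top/n$ w.h.p. The two matrices have the same kernel, of dimension $(\delta+o(1))n$.

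By Marchenko and Pastur (1967), the spectral distribution of $\Upsilon\Upsilon^\top/n$ converges to a law with mass exactly $\delta$ at zero. Consequently

$$\lim_{k\to\infty}\limsup_{n\to\infty}\ n^{-1}\mathbb E\,\mathrm{tr}(\bar Q^k-\Pi_{\mathcal W})^2=0.$$

By rotational invariance in $\mathrm{col}(G)^\perp$, the same holds for $n^{-1}\mathbb E\|\bar Q^k\mathbf 1-y\|^2$. Lemma 1(i) and $\|\Xi_i\|=o_p(\sqrt n)$ give

$$\|Q-\bar Q\|=o_p(1),\qquad \sqrt n\,\|X_i^+-[G,Z_i]^+\|=o_p(1).$$

So $X_i^+Q^k\mathbf 1-(a_i,c_i)\to_p0$ as $n\to\infty$ and then $k\to\infty$. For fixed $k$, we eventually have $Q^k\mathbf 1\in\mathcal Y_\ell$.

We now evaluate $(a_i,c_i)$. Decompose $y=G\widehat a+y^\perp$, where $y^\perp\perp\mathrm{col}(G)$ and

$$\widehat a=(G^\top G)^{-1}G^\top\mathbf 1\to_p\frac{\mu}{1+\theta^2}.$$

The vector $y^\perp$ is the projection of $\mathbf 1-G\widehat a$ onto a uniformly distributed subspace of relative dimension $\delta+o(1)$. Hence $\|y^\perp\|^2/n\to_p\delta/(1+\theta^2)$.

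Let $\widetilde Z_i$ be the projection of $Z_i$ onto $\mathrm{col}(G)^\perp$, so that $c_i=\widetilde Z_i^+y^\perp$. In the polar decomposition of $\widetilde Z_i$, the Wishart factor is independent of the orthonormal factor, and $y^\perp$ depends only on $G$ and the column spaces. Therefore

$$\|c_i\|^2\overset{d}{=}\frac{\|y^\perp\|^2}{\chi^2_{n-N_i+1}}\to_p\frac{\delta}{(1+\theta^2)\tau_i}.$$

Given $G$, the matrix $G^\top Z_i$ is independent of $c_i$. Thus $a_i=\widehat a-(G^\top G)^{-1}G^\top Z_ic_i=\widehat a+o_p(1)$.

Combine the sector portfolios with weights $\tau_i/\tau$. Their idiosyncratic returns are uncorrelated, so the Sharpe ratio is positive w.h.p. and its square tends to

$$\frac{\theta^4}{\theta^2+(1+\theta^2)\delta/\tau}=\frac{(1-\delta)\theta^4}{\theta^2+\delta}.$$

By Lemma 4, $\widehat{\mathbf w}_*$ does at least as well, up to $o_p(1)$.

### D.2 – A least favorable packaging

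Assume $\delta>0$, since otherwise the upper bound is trivial. Then all $\gamma_i>0$. Suppose first that all $\gamma_i<1$.

Draw independent $N_i\times N_i$ matrices $W_i=[\omega_i,W_i']$. The $N_i\times K$ block $\omega_i$ has independent $N(0,M/\tau_i)$ rows, and $W_i'$ is an independent standard normal matrix. Repackage so that the observed data are

$$X_i=[G+\Xi_i,\ Z_i]\,W_i^{-1}.$$

Then $X_i\omega_i=G+\Xi_i$. Also $\max_i\|X_i^+\|\le C$ w.h.p., by Lemma 1(i) and the bound $\|W_i\|\le C\sqrt n$.

Let $p$ be the joint normal density of the matrices $G+\Xi_i$, and put $\Omega_i=I+X_i^\top X_i$. The likelihood is proportional to

$$p(X_1\omega_1,\dots,X_m\omega_m)\prod_i|\det W_i|^n\exp(-\|X_iW_i'\|_F^2/2).$$

Changing variables to $\Omega_i^{1/2}W_i'$ and using rotational invariance gives

$$\int|\det W_i|^n\exp\{-\mathrm{tr}(W_i'^\top\Omega_iW_i')/2\}\,dW_i'\ \propto\ \det(\omega_i^\top\Omega_i\omega_i)^{n/2},$$

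with a factor that does not involve $\omega_i$. The posterior density of $(\omega_i)$ is therefore proportional to $e^{-\Phi}$, where

$$\Phi=-\log p(X_1\omega_1,\dots,X_m\omega_m)+\sum_i\Big\{\frac{\tau_i}2\mathrm{tr}(\omega_iM^{-1}\omega_i^\top)-\frac n2\log\det(\omega_i^\top\Omega_i\omega_i)\Big\}.$$

Put $D_i=n(\omega_i^\top\Omega_i\omega_i)^{-1}$. By the law of large numbers,

$$D_i^{-1}\to_p(\gamma_i/\tau_i)M+M=M/\tau_i.$$

Since $D_i\preceq n(\omega_i^\top\omega_i)^{-1}$, which has bounded second moments, $\mathbb E\|D_i-\tau_iM^{-1}\|\to0$.

By counting dimensions, $\bigcap_i\mathrm{col}(X_i)$ contains orthonormal vectors $u_1,\dots,u_d$, chosen as functions of the data, with $d=n-\sum_i(n-N_i)=(\delta+o(1))n$. Fix $b\in\mathbb R^K$ and put $v_{ij}=X_i^+u_j$. Let $\partial_j$ denote the derivative in the direction that moves every $\omega_i$ by $v_{ij}b^\top$.

This direction moves every $X_i\omega_i$ by $u_jb^\top$. The covariance of $(\mathbf x_{1t},\dots,\mathbf x_{mt})$ dominates that of $(\mathbf g_t,\dots,\mathbf g_t)$, so $\partial_j^2(-\log p)\le\|b\|^2$. Differentiating the log determinants twice, and using $v_{ij}^\top\Omega_iv_{ij}=1+\|v_{ij}\|^2$, we get

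$$\partial_j^2\Phi\le\|b\|^2+\sum_i\Big\{\tau_i\|v_{ij}\|^2b^\top M^{-1}b-(1+\|v_{ij}\|^2)b^\top D_ib+\frac2n(b^\top D_ib)\|D_i^{1/2}\omega_i^\top\Omega_iv_{ij}\|^2\Big\}.$$

The prior was chosen so that the terms in $\|v_{ij}\|^2$ cancel in the limit. For the last term, $\|D_i^{1/2}\omega_i^\top\Omega_i^{1/2}\|_F^2=Kn$ implies

$$\sum_j\|D_i^{1/2}\omega_i^\top\Omega_iv_{ij}\|^2\le Kn(1+\|X_i^+\|^2).$$

On the event $\max_i\|X_i^+\|\le C$, which depends only on the data $X$, we thus have

$$\frac1n\sum_j\partial_j^2\Phi\le\frac dn\,b^\top(I-\tau M^{-1})b+C\sum_i\big(\|D_i-\tau_iM^{-1}\|+\|D_i\|/n\big).\tag{11}$$

Let $\zeta_j=u_j^\top X_1\omega_1\mu$, so that $\partial_j\zeta_j=b^\top\mu$. The posterior is a normal density times a high power of a nonnegative polynomial, which justifies integration by parts. It gives

$$\mathrm{Cov}(\zeta_j,\partial_j\Phi\mid X)=b^\top\mu,\qquad \mathrm{Var}(\partial_j\Phi\mid X)=\mathbb E(\partial_j^2\Phi\mid X).$$

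Since $\mathrm{Var}(\zeta_j-\partial_j\Phi\mid X)\ge0$,

$$\mathrm{Var}(\zeta_j\mid X)\ge2b^\top\mu-\mathbb E(\partial_j^2\Phi\mid X).$$

The $\zeta_j$ are orthonormal coordinates of $(G+\Xi_1)\mu$, and $\mathbb E\|\Xi_1\mu\|^2=o(n)$. Summing over $j$ and using (11),

$$\liminf_nR_n\ge\delta\{2b^\top\mu-b^\top(I-\tau M^{-1})b\}.$$

For $b=(1+\theta^2)\mu/(\theta^2+\delta)$, the right side equals $\delta\theta^2(1+\theta^2)/(\theta^2+\delta)$. Lemma 5 yields

$$\limsup_TV_T\le\theta^2-\frac{\delta\theta^2(1+\theta^2)}{\theta^2+\delta}=\frac{(1-\delta)\theta^4}{\theta^2+\delta}.$$

If some $\gamma_i\ge1$, apply this construction to the first $\lfloor(1-\epsilon)n\rfloor$ canonical assets of each such sector. The remaining assets are independent noise and do not affect $R_n$. Letting $\epsilon\to0$ gives the same bound.

By invariance, $\mathbb Es^2(\widehat{\mathbf w}_*)\le V_T$. Together with Section D.1, this proves both assertions of the theorem. ∎

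## Appendix E – Proof of Theorem 4

Here $n=T$, $L_-=\mathbb R^K$, and we may take $\Gamma_i=I$. Normalize $\widehat F^\top\widehat F=nI$. Since $\|(I-P_i)G\|\le\|\Xi_i\|$, the $K$ smallest eigenvalues of $\sum_i(I-P_i)$ are $O_p(\eta_T)$. Lemma 3 therefore applies to $Y=\widehat F$ with $\epsilon=O_p(\sqrt{\eta_T})$. It gives $\widehat F=G\Lambda+O_p(\sqrt{n\eta_T})$, and the normalization forces $\|\Lambda^{-1}\|=O_p(1)$.

Put $\epsilon_T=T^{-1/2}+\sqrt{\eta_T}$. The in-sample returns $P_1\widehat F$ of the basis portfolios have mean $\Lambda^\top\mu+O_p(\epsilon_T)$ and covariance $\Lambda^\top\Lambda+O_p(\epsilon_T)$. The estimated weights on these portfolios are thus $\Lambda^{-1}\mu+O_p(\epsilon_T)$.

By Lemma 3, $\widehat{\mathbf w}_K$ has factor exposure $b=\mu+O_p(\epsilon_T)$ and idiosyncratic variance $v=O_p(\eta_T)$. Let $b^\perp$ be the component of $b$ orthogonal to $\mu$. Then (8) gives

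$$\theta^2-s^2(\widehat{\mathbf w}_K)=\theta^2\,\frac{\|b^\perp\|^2+v}{\|b\|^2+v}=O_p(T^{-1}+\eta_T).$$

The result follows because $s^2(\widehat{\mathbf w}_K)\le s^2(\mathbf w_{\rm mv})\le\theta^2$. ∎
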